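# Computing Fixed Points of Equilibrium Problems with a Convex Potential Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium problems are studied whose gradient-restriction is Lipschitz continuous, potential on one part of a convex compact set and locally monotone on the rest. If the potential part is closed and convex, an $\varepsilon$-solution is found from $O(\varepsilon^{-3}\log(1/\varepsilon))$ values of the operator, in any dimension and without knowing where that part lies. If the part is known, $O(\varepsilon^{-2})$ values suffice. If it is a union of two convex sets, the worst-case number of values at inverse polynomial accuracy is exponential in the dimension, even when the operator is affine and strongly monotone on the convex remainder.

**Key words:** Equilibrium problem, potentiality, skew-symmetry, bilinear differential, prediction method, query complexity

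## 1. Statement of problem

Let $\Omega\subset R^d$ be a nonempty convex compact set, and let $\Phi(v,w)$ be convex and differentiable in $w\in R^d$. We seek a point

$$v^*\in \operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}. \tag{1}$$

Following Antipin [2], we call $F(v)=\nabla_w\Phi(v,w)|_{w=v}$ the gradient-restriction. Every operator arises in this way, from $\Phi(v,w)=\langle F(v),w\rangle$. We assume throughout that

$$|v-w|\le R,\qquad |F(v)-F(w)|\le L|v-w|,\qquad |F(v)|\le LR\qquad \forall v,w\in\Omega. \tag{2}$$

The last bound can be arranged by increasing $L$. A point $v\in\Omega$ is an *$\varepsilon$-solution* if

$$\langle F(v),w-v\rangle\ge-\varepsilon|w-v|\qquad\forall w\in\Omega. \tag{3}$$

By convexity it then satisfies $\Phi(v,v)\le\Phi(v,w)+\varepsilon|w-v|$. We put $\kappa=LR/\varepsilon$ and suppose $\kappa\ge2$. The cost of a method is the number of evaluations of $F$. Auxiliary convex problems that need no new values of $F$ are solved exactly and are not counted.

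In [2] the splitting of $\Phi$ into symmetric and anti-symmetric terms leads to two classes.

1. *Potential problems.* Here $F$ is the gradient of a possibly nonconvex function.

2. *Skew-symmetric problems.* Here $\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0$, which makes $F$ monotone.

That paper treats both classes by the same prediction (extragradient) method [11]. Sums of the two structures are intractable. Indeed, any Lipschitz $F$ is the sum of the gradient field $-Lv$ and the monotone operator $F(v)+Lv$, and general fixed point problems need exponentially many evaluations [10].

Both structures can, however, be imposed on a part of the domain. We therefore ask: *is problem (1) tractable when it is potential on one part of $\Omega$ and monotone on the rest?*

Under (2) the answer is yes whenever the potential part is closed and convex, even if it is unknown (Sections 2–4). The answer is no for a union of two convex sets. The same example shows that convexity of the monotone part does not help (Sections 5–7).

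## 2. Potential core

DEFINITION 1. *A closed convex set $C\subseteq\Omega$, possibly empty, is a potential core of $F$ if there is a function $p$ on $C$ such that*

$$p(w)-p(v)=\int_0^1\langle F(v+t(w-v)),w-v\rangle\,dt\qquad\forall v,w\in C, \tag{4}$$

*and if*

$$\langle F(v)-F(w),v-w\rangle\ge0\qquad\text{whenever }[v,w]\subset\Omega\setminus C. \tag{5}$$

The cases $C=\Omega$ and $C=\emptyset$ cover the two classes above. Let $\Delta=\max_Cp-\min_Cp$, with $\Delta=0$ for an empty core. From (2) and (4) we get $\Delta\le LR^2$ and

$$p(w)\le p(v)+\langle F(v),w-v\rangle+\tfrac L2|w-v|^2\qquad\forall v,w\in C. \tag{6}$$

For smooth $\Phi$ a core can be recognized from the matrix $D(v,v)=\nabla^2_{wv}\Phi(v,v)$ of the bilinear differential introduced in [2].

PROPERTY 1. *Let $\Phi$ be twice continuously differentiable. If $D(v,v)$ is symmetric on a closed convex set $C\subseteq\Omega$ and has a nonnegative quadratic form on $\Omega\setminus C$, then $C$ is a potential core.*

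To see this, write the Jacobian of $F$ as $D(v,v)+\nabla^2_{ww}\Phi(v,v)$. The second term is symmetric and positive semidefinite. By Stokes' formula $F$ has zero circulation around every triangle in $C$, which gives (4). Integration along $[v,w]$ gives (5).

EXAMPLE 1. Let $F(y)=(y_2,\,1-|y_1|)$ on $[-2,2]^2$. For $y_1\le0$ this is the gradient of $y_2+y_1y_2$. For $y_1\ge0$ it is a rotation field. Thus the left half is a core, although $F$ is not potential.

The usual extension of monotonicity asks for a point $v^*$ with

$$\langle F(w),w-v^*\rangle\ge-\rho|F(w)|^2\qquad\forall w\in\Omega. \tag{7}$$

For $\rho=0$ this is the Minty condition, on which Theorem 2 of [2] and the polynomial-time method of [1] rest. Small $\rho>0$ is treated in [7]. Example 1 violates (7) for every $v^*$ and $\rho$. Its Jacobian is nonsingular at both zeros $(\pm1,0)$, so a first-order expansion forces $v^*$ to equal each of them. The recent decomposition method [12] requires the whole operator to be monotone. We know of no earlier dimension-free polynomial bound for the class of Definition 1.

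## 3. Prediction method on a descent cone

We shall run the prediction method as though the problem were monotone, and make use of any failure. For minimization this principle appears in [5]. There the objective measures progress everywhere. Here a potential exists only on an unknown set, so a failure must both locate that set and supply a descent direction inside it.

Put

$$\sigma=\frac\varepsilon6,\qquad r=\frac\sigma L,\qquad \eta=\frac{r^2}{12R},\qquad \alpha=\frac1{4L}.$$

With each $c\in\Omega$ associate the closed convex set

$$K(c)=\{v\in\Omega\mid\langle F(c),v-c\rangle\le-\sigma|v-c|\},$$

which contains $c$.

LEMMA 1. *Let $F$ satisfy (2) and have a potential core $C$, and let $c\in\Omega$. With $O(\kappa\log\kappa)$ evaluations and no knowledge of $C$, one finds either an $\varepsilon$-solution or a segment $[z,z']\subset K(c)$ of length at most $\eta$ that meets $C$ and has $|z-c|>r$.*

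*Proof.* Let $\pi_B$ be the projection onto the ball $B$ of radius $r$ about the origin, and set

$$A(v)=F(v)+L\pi_B(v-c).$$

This operator is $2L$-Lipschitz, $A(c)=F(c)$, and $|A-F|\le\sigma$.

Call a segment $[v,w]\subset K(c)$ *bad* if $\langle A(v)-A(w),v-w\rangle<0$. A bad segment meets $C$, by (5) and the monotonicity of $\pi_B$. It has an end outside $c+B$, because $A(v)=F(v)+L(v-c)$ is monotone in that ball. One half of a bad segment is again bad. Hence $O(\log\kappa)$ bisections turn any bad segment into the second outcome. It remains to find a bad segment or an $\varepsilon$-solution.

Define

$$\psi(v)=3\sigma|v-c|+\frac{\sigma}{2R}|v-c|^2\quad\text{on }K(c),\qquad \psi=+\infty\quad\text{elsewhere}.$$

On $K(c)$ this function is $4\sigma$-Lipschitz and $(\sigma/R)$-strongly convex. Let $\operatorname{prox}(x)$ minimize $\alpha\psi+\frac12|\cdot-x|^2$. Starting from $v^0=c$, compute

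$$u^n=\operatorname{prox}(v^n-\alpha A(v^n)),\qquad v^{n+1}=\operatorname{prox}(v^n-\alpha A(u^n)),\qquad n=0,\dots,N. \tag{8}$$

Here $q=1+\alpha\sigma/R=1+1/(24\kappa)$, and $N=O(\kappa\log\kappa)$ is the least integer with $q^N\ge(36\kappa)^2$.

We begin with the standard estimate for this method (cf. [13]). If $v^+=\operatorname{prox}(v-\alpha g)$ and $w\in K(c)$, strong convexity gives

$$2\alpha[\langle g,v^+-w\rangle+\psi(v^+)-\psi(w)]\le|v-w|^2-|v-v^+|^2-q|v^+-w|^2 .$$

Apply this to the first step of (8) with test point $v^{n+1}$ and to the second with test point $w$. Add the results and use

$$2\alpha\langle A(u^n)-A(v^n),u^n-v^{n+1}\rangle\le|u^n-v^n|\,|u^n-v^{n+1}|.$$

This yields

$$2\alpha[\langle A(u^n),u^n-w\rangle+\psi(u^n)-\psi(w)]\le|v^n-w|^2-q|v^{n+1}-w|^2 .$$

Take weights $\omega_n$ proportional to $q^n$ with sum one, and let $\bar u=\sum\omega_nu^n$. Telescoping and Jensen's inequality give

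$$\sum_{n=0}^N\omega_n\langle A(u^n),u^n-w\rangle+\psi(\bar u)-\psi(w)\le2LR^2q^{-N}\qquad\forall w\in K(c). \tag{9}$$

Now fix $w=\operatorname{prox}(\bar u-\alpha A(\bar u))$, and test the segments $[c,w]$ and $[u^n,w]$. Suppose none is bad. We show that $w$ is an $\varepsilon$-solution.

The vector $\zeta=4L(\bar u-w)-A(\bar u)$ belongs to $\partial\psi(w)$. Since no $[u^n,w]$ is bad, (9) implies

$$2LR^2q^{-N}\ge\langle A(w)+\zeta,\bar u-w\rangle\ge2L|\bar u-w|^2 .$$

Therefore $|A(w)+\zeta|\le6L|\bar u-w|\le\sigma$. For every $v\in K(c)$ it follows that

$$\langle F(w),v-w\rangle\ge-\langle\zeta,v-w\rangle-2\sigma|v-w|\ge\psi(w)-\psi(v)-2\sigma|v-w|\ge-\varepsilon|v-w|. \tag{10}$$

We must extend (10) to all $v\in\Omega$. If $w=c$, the points outside $K(c)$ satisfy it by the definition of $K(c)$.

Let $w\ne c$. The segment $[c,w]$ is not bad, and $\langle\zeta,w-c\rangle\ge\psi(w)$. Hence

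$$\langle F(c),w-c\rangle\le\langle A(w),w-c\rangle\le\sigma|w-c|-\psi(w)\le-2\sigma|w-c| .$$

So the inequality defining $K(c)$ is strict at $w$. For any $v\in\Omega$ and small $t>0$, the point $w+t(v-w)$ then lies in $K(c)$. Substituting it in (10) and dividing by $t$ gives (3) at $w$. □

## 4. Equilibrium problems with a potential core

The complete method is as follows. Apply Lemma 1 at any point of $\Omega$. If it returns a segment $[z,z']$, put $c_1=z$. For $j=1,2,\dots$ apply Lemma 1 at $c_j$, and if it returns $[z_j,z_j']$, put

$$c_{j+1}=c_j+r\,\frac{z_j-c_j}{|z_j-c_j|}. \tag{11}$$

Stop as soon as an $\varepsilon$-solution is returned. The method uses neither $C$ nor $p$.

THEOREM 1. *Let $\Omega$ be convex and compact, and let $F$ satisfy (2) and have a potential core. Then method (8), (11) finds an $\varepsilon$-solution of (1) after*

$$O\big((1+L\Delta/\varepsilon^2)\,\kappa\log\kappa\big)=O(\kappa^3\log\kappa)$$

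*evaluations of $F$. The implied constants are absolute.*

*Proof.* If $C$ is empty, the first application of Lemma 1 returns a solution. Otherwise $c_1$ and all the $z_j$ lie within $\eta$ of $C$. Since $c_{j+1}\in[c_j,z_j]$ and $C$ is convex, so does every $c_j$.

Put $\bar c_j=\pi_C(c_j)$. Then $|\bar c_j-c_j|\le\eta$ and $|\bar c_{j+1}-\bar c_j|\le r$. As $z_j\in K(c_j)$, we have

$$\langle F(c_j),c_{j+1}-c_j\rangle\le-\sigma r=-Lr^2.$$

From (2), (6) and $r\le R$ we obtain

$$\begin{aligned}p(\bar c_{j+1})-p(\bar c_j)&\le\langle F(\bar c_j),c_{j+1}-c_j\rangle+2LR\eta+\tfrac12Lr^2\\&\le-Lr^2+L\eta r+2LR\eta+\tfrac12Lr^2\le-\tfrac14Lr^2 .\end{aligned}$$

Thus step (11) occurs at most $4\Delta/(Lr^2)=144L\Delta/\varepsilon^2\le144\kappa^2$ times. Lemma 1 bounds the cost of each round. □

When the core is known, one application of Lemma 1 is enough.

THEOREM 2. *Under the assumptions of Theorem 1, let a nonempty core $C$ be given. Then an $\varepsilon$-solution is found after $O(L\Delta/\varepsilon^2+\kappa\log\kappa)=O(\kappa^2)$ evaluations.*

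*Proof.* Iterate $c^+=\pi_C(c-F(c)/L)$ from a point of $C$. The projection inequality and (6) give

$$p(c^+)\le p(c)-\tfrac L2|c^+-c|^2,$$

$$\langle F(c^+),z-c^+\rangle\ge-2L|c^+-c|\,|z-c^+|\qquad\forall z\in C .$$

Within $1+32\Delta/(Lr^2)$ steps we reach $|c^+-c|\le r/4$. The second inequality then shows that $K(c^+)\cap C=\{c^+\}$.

Apply Lemma 1 at $c^+$. A returned segment would contain $c^+$, have length at most $\eta<r$, and have an end farther than $r$ from $c^+$. This is impossible, so a solution is returned. □

The order $\varepsilon^{-2}$ is the one known to be optimal for finding stationary points in smooth unconstrained minimization [6].

## 5. A periodic family of saddle functions

We turn to the lower bound, and the auxiliary letters of Sections 3 and 4 are now free for reuse. In Section 7 we build an operator whose only zero is a critical point of its potential with two negative directions. Sections 5 and 6 show how to hide such a point.

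Bernasconi and Castiglioni [3] proved PPAD-hardness of min-max stationarity on a product of cubes, and an exponential query bound was obtained in [4]. In those works the number of maximizing variables grows with the dimension, so we cannot apply their theorems. We do borrow two of their ideas: coupling a hard map with a quadratic term whose coefficient takes both signs, and using a hard problem at two levels.

Let $d\ge84$, $k=\lfloor d/7\rfloor$ and $N=2^k$. Take an equilateral triangle $\Sigma$ with vertices $\nu_0,\nu_1,\nu_2$ on the unit circle, regularly divided into $N^2$ cells. Colour the nodes by $0,1,2$ so that colour $i$ is absent from the side opposite $\nu_i$. A cell is *complete* if it carries all three colours. We use the following result [9, Theorem 8].

*A randomized algorithm that finds a complete cell with probability at least $2/3$ for every such colouring needs $\Omega(\sqrt N)$ colour queries in the worst case.*

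A quantity is *polynomial* if it is bounded by a fixed power of $d$, uniformly over colourings. A smooth function is *tame* if it and its first and second derivatives have polynomial bounds.

Fix a smooth cut-off $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Fix also a smooth function $s$ with $s(\tau)=\tau$ on $[-2,2]$, $0\le s'\le1$, and $s'$ compactly supported.

**A planar map.** Let $f$ be affine on the cells and send each node of colour $i$ to $\nu_i$. It maps every face of $\Sigma$ into itself. Extend it to $R^2$ by

$$f(\xi)=f(\pi_\Sigma\xi)+\xi-\pi_\Sigma\xi.$$

Then $|f(\xi)-\xi|\le2$, and $f$ is $O(N)$-Lipschitz. Incomplete cells are mapped into $\partial\Sigma$. The exterior of $\Sigma$ is mapped into itself, since $\xi-\pi_\Sigma\xi$ is also an outer normal at $f(\pi_\Sigma\xi)$. Thus $|f|\ge1/2$ outside the complete cells.

Mollification at a small multiple of the scale $1/N$ gives a map $g$ with $|g-f|\le1/8$. Its first and second derivatives are $O(N)$ and $O(N^2)$. Near any point it depends on $O(1)$ colours.

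**Removal of the large derivatives.** For $i=1,2$ introduce complex variables $\theta_{i0},\dots,\theta_{ik}$ with target values

$$\gamma_{i0}=\exp(\sqrt{-1}\,\xi_i),\qquad\gamma_{ij}=E(\theta_{i,j-1}).$$

Here $E$ is a fixed smooth map into the closed unit disc with $E(\theta)=\theta^2/|\theta|^2$ for $|\theta|\ge1/2$.

List the real coordinates in order of increasing $j$ as $\theta_1,\dots,\theta_m$, where $m=4k+4$. Their targets $\gamma_l\in[-1,1]$ depend only on $\xi$ and on earlier coordinates. For $a\in[0,1]^m$ put

$$U_a(\xi,\theta)=\sum_{l=1}^m\big(\theta_l^2-2a_ls(\theta_l)\gamma_l+a_l^2\gamma_l^2\big),\qquad U=U_{(1,\dots,1)} .$$

The $l$-th summand equals $(\theta_l-a_l\gamma_l)^2$ if $|\theta_l|\le2$, and is at least $(|\theta_l|-1)^2\ge1$ otherwise. The functions $U_a-|\theta|^2$ and $s(U_a)$ are tame in $(a,\xi,\theta)$.

Where $U<10^{-4}$, each $\theta_{ij}$ is within $1/100$ of its target, which by induction has modulus one. On this set let $\varphi_{i0}$ be the argument of $\theta_{i0}$ nearest to $\xi_i$. Let $\varphi_{ij}$ be the argument of $\theta_{ij}$ nearest to $2\varphi_{i,j-1}$. Each of these deviations is below $1/50$. Hence

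$$\hat\xi=N^{-1}(\varphi_{1k},\varphi_{2k})\quad\text{satisfies}\quad|\hat\xi-\xi|\le1/8 .$$

Locally $\varphi_{ik}$ is a branch of $\arg\theta_{ik}$. So $g(\hat\xi)$ has first and second derivatives $O(1)$. With $\mu=10^{-5}$, the map

$$H(\xi,\theta)=\chi(U/\mu)\,\chi(|\xi|/3)\,(g(\hat\xi)-\xi),$$

extended by zero, is tame and satisfies $|H|\le9/4$.

Let $x=(\xi,\theta,\lambda)$ with $\lambda\in R^2$. Call $x$ *revealing* if $U\le\mu$ and $\hat\xi$ lies in a complete cell. Then

$$U\le\mu\ \text{ and }\ |\xi+H|<3/8\quad\Longrightarrow\quad x\text{ is revealing}. \tag{12}$$

Indeed, the hypotheses force $|\xi|<3$, so that $\xi+H=g(\hat\xi)$. Finally, put $Q(x)=|\theta|^2+\langle\xi,\lambda\rangle$.

LEMMA 2. *There are a tame function $G(t,x)$, of period one in $t$, and a number $\varepsilon_1>0$ with $1/\varepsilon_1$ polynomial, such that at every non-revealing $x$ and every $t$*

$$|\nabla_x(Q+G)|\le\varepsilon_1\quad\Longrightarrow\quad\partial_tG\ge\mu/2 .$$

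*The value and gradient of $G$ at a point require $O(1)$ colours.*

*Proof.* For parameters $a\in[0,1]^m$, $b,A\in[0,1]$ and $|M|\le M_0$, where $M_0\ge1$, set

$$W=U_a+A\,s(U_a)+\langle\xi,\lambda\rangle+b\,\chi(2|\lambda|)\langle H,\lambda\rangle+M\,s(|\lambda|^2).$$

Always $\partial_AW\ge0$ and $\partial_MW\ge0$. At a non-revealing point with $|\nabla_xW|\le\varepsilon_1\le1/8$, four further estimates hold.

(a) *If $b=0$ and $a_{l+1}=\dots=a_m=0$, then $|\partial_{a_l}W|\le\varepsilon_1$.* In this case

$$\partial_{\theta_l}W=2(1+As'(U_a))(\theta_l-a_ls'(\theta_l)\gamma_l).$$

Its smallness forces $|\theta_l|\le2$, and there $\partial_{a_l}W=-\gamma_l\,\partial_{\theta_l}W$.

(b) *If $|M|=M_0$, then $|\partial_bW|\le c_1/M_0$ with an absolute constant $c_1$.* This derivative vanishes unless $|\xi|\le6$ and $|\lambda|\le1$. In that region $\nabla_\lambda W=2M\lambda+O(1)$, so $|\lambda|=O(1/M_0)$.

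(c) *If all $a_l=1$, $b=1$ and $|M|\le1$, then $\partial_AW+\partial_MW\ge\mu$.* Otherwise $U<\mu$ and $|\lambda|^2<\mu$. Then $\nabla_\lambda W=\xi+H+2M\lambda$ gives $|\xi+H|\le1/8+2\sqrt\mu<3/8$, contrary to (12).

(d) *If $a=0$ and $b=0$, then $\partial_AW\le\varepsilon_1^2$ and $\partial_MW\le\varepsilon_1^2$.* Here $\nabla_\xi W=\lambda$ and $|\nabla_\theta W|\ge2|\theta|$.

Start from $a=0$, $b=A=0$, $M=-M_0$, and move the parameters around the closed polygon below. On each side, parametrized by $[0,1]$, the estimates bound the derivative of $W$ from below by a constant. The right column sums these constants for each stage.

| Stage | Lower bound |
|---|---|
| Raise $a_1,\dots,a_m$ to $1$ in turn | $-m\varepsilon_1$ |
| Raise $b$ to $1$ | $-c_1/M_0$ |
| Raise $M$ to $0$ | $0$ |
| Raise $A$ and $M$ together to $1$ | $\mu$ |
| Raise $M$ to $M_0$ | $0$ |
| Lower $b$ to $0$ | $-c_1/M_0$ |
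| Lower $a_m,\dots,a_1$ to $0$ in turn | $-m\varepsilon_1$ |
| Return $A$ to $0$ and $M$ to $-M_0$ | $-(2M_0+1)\varepsilon_1^2$ |

Choose $M_0$ a large absolute constant, and then $\varepsilon_1$ a small absolute multiple of $1/m$. The total is then at least $\mu/2$.

Traverse the polygon smoothly with period one, pausing at the corners and keeping the derivatives polynomial. At the points under consideration we get $\partial_tW\ge\ell(t)$, where $\ell(t)$ is the constant of the current side times the speed of its parameter. The function $\ell$ is smooth and periodic, with mean $\bar\ell\ge\mu/2$. Therefore

$$G=W-Q-\int_0^t(\ell(\tau)-\bar\ell)\,d\tau$$

has the required properties. It depends on the colouring only through $g$ at $\hat\xi$. □

## 6. Concealment of a saddle point

For $y\in R^2$ and $\zeta\in R^{d-2}$ let $Q_0(y,\zeta)=|\zeta|^2-y_1^2-\Lambda y_2^2$.

LEMMA 3. *Fix $\Lambda,\rho>0$ independently of $d$. There is $\varepsilon_0>0$ with $1/\varepsilon_0$ polynomial such that each colouring determines a tame function $P_0$, supported in the ball of radius $\rho$ about the origin, with two properties. An evaluation of $\nabla P_0$ requires $O(1)$ colours. Any point with $|\nabla(Q_0+P_0)|\le\varepsilon_0$ yields a complete cell after $O(1)$ more queries.*

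*Proof.* We encode the usual path-following proof of Sperner's lemma [14] as a matching. We then cancel matched critical points, in the spirit of discrete Morse theory [8], by means of Lemma 2.

*The matching.* Enlarge the triangle by one row of cells along the side $\nu_0\nu_1$. Colour the new nodes $0,\dots,0,1$, starting next to $\nu_0$. No complete cell is added.

Call an edge with end colours $0,1$ a door. Exactly one door is now on the boundary. Cross all doors keeping colour $0$ on the same hand, chosen so that the boundary door leads inward. An incomplete cell has either no door or one entrance and one exit. A complete cell has one door.

Index a cell by its row and by the position of its centre along the rows, in units of half an edge. Adjacent cells differ by one in exactly one index. Gray codes of the two indices use at most $2k+3$ bits, and $n=d-m-5\ge2k+3$. We thus embed the cells in $\{-1,0\}^n$, with adjacent cells going to adjacent vertices. After reflections, the cell behind the boundary door is $o=(-1,\dots,-1)$.

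Let $\pi(u)\in\{0,1\}$ be the parity of a vertex, normalized by $\pi(o)=1$. Match adjacent points $(z_0,u)$ of the grid $\{-1,0,1\}^{n+1}$ as follows.

- If $u\ne o$, match $(-1,u)$ by switching between $0$ and $1$ the first coordinate of $u$ that differs from $-1$.
- Match $(-1,o)$ with $(0,o)$.
- If a door leads from $u$ to $u'$, match $(\pi(u),u)$ with $(\pi(u),u')$.
- If $u$ is not the code of a cell with a door, match $(0,u)$ with $(1,u)$.

An exit from $u$ uses the layer $z_0=\pi(u)$, and an entrance uses $z_0=1-\pi(u)$. So this is a matching, and every unmatched point encodes a complete cell. The partner of a point is found from at most three colours.

*The function.* Fix a smooth $\omega$ such that $\omega(\tau)-\tau^2$ has compact support and $\omega'$ has exactly three zeros $-1,0,1$, all simple. Let $c_0>0$ be the minimum of $|\omega'|$ at distance at least $1/12$ from these zeros.

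Consider a matched edge $e$ with direction $j=j(e)$. Let $I_e$ be its projection on that axis, and let $d_e(z)$ be the distance to $e$ in the maximum norm. Choose a product $\chi_e(z)$ of one-dimensional cut-offs, equal to $1$ for $d_e\le1/6$ and to $0$ for $d_e\ge1/4$. The sets $\{d_e\le1/4\}$ are pairwise disjoint.

Let $-\varsigma_e$ be the sign of $\omega'$ inside $I_e$. Choose a smooth function $\tau_e$ of one variable such that $\varsigma_e\tau_e'\ge0$ everywhere, $\tau'_e=0$ at distance at least $1/6$ from $I_e$, and

$$\varsigma_e\tau_e'=\frac2\mu\Big(c_0+\max_{[-2,2]}|\omega'|\Big)\quad\text{within }1/12\text{ of }I_e .$$

Define on $R^d$

$$P(z,x)=\sum_{i=0}^n\omega(z_i)+\delta Q(x)+\delta\sum_e\chi_e(z)\,G\big(\tau_e(z_{j(e)})/\delta,\ x\big).$$

Here $0<\delta\le1$ is chosen so that $1/\delta$ is polynomial and $\delta|G|\,|\nabla\chi_e|\le c_0/4$ everywhere. The only edge relevant at $z$ is found by rounding $z$ to the grid. Hence $P$ and $\nabla P$ require $O(1)$ colours.

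Suppose $|\nabla P|\le\min\{c_0/4,\delta\varepsilon_1\}$. We claim that either $x$ is revealing or $z$ rounds to an unmatched point.

If $d_e(z)>1/4$ for all $e$, then $|\omega'(z_i)|<c_0$ for all $i$. So $z$ is within $1/12$ of a grid point in the maximum norm, and this point must be unmatched.

Now let $d_e(z)\le1/4$ and $j=j(e)$. For $i\ne j$ we have $|\omega'(z_i)|\le c_0/2$, so $z_i$ is within $1/12$ of the $i$-th coordinate of $e$. In direction $j$,

$$|\omega'(z_j)+\chi_e\tau_e'\,\partial_tG|\le c_0/2. \tag{13}$$

If the distance from $z_j$ to $I_e$ is at least $1/12$, then $\varsigma_e\omega'(z_j)\ge c_0$. By (13) this distance must therefore be less than $1/6$. Thus $\chi_e(z)=1$ and $\nabla_xP=\delta\nabla_x(Q+G)$.

If $x$ were not revealing, Lemma 2 would give $\partial_tG\ge\mu/2$. Then $\varsigma_e(\omega'+\tau_e'\partial_tG)\ge c_0$, whether or not $z_j$ is within $1/12$ of $I_e$. This contradicts (13) and proves the claim.

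*Localization.* Write $X=(z,x)$ and $P=Q_1+P_1$, where $Q_1=|z|^2+\delta Q(x)$. The function $P_1$ is tame, and $|\nabla Q_1|\ge\delta|X|$. Replace $P_1$ by $\chi(|X|/\rho_1)P_1$. For a sufficiently large polynomial $\rho_1$, the gradient of the new sum has norm at least one when $|X|\ge\rho_1$. Elsewhere nothing changes.

Since $4\langle\xi,\lambda\rangle=|\xi+\lambda|^2-|\xi-\lambda|^2$, the form $Q_1$ has exactly two negative squares. A linear substitution, with polynomial norm and inverse norm, turns it into $Q_0$. Finally, the rescaling $P\mapsto\nu^2P(\cdot/\nu)$ preserves $Q_0$. With $1/\nu$ a sufficiently large polynomial, it moves the support of the perturbation into the ball of radius $\rho$. These operations change the accuracy and the bounds by polynomial factors. □

## 7. Problems with two potential pieces

THEOREM 3. *There are absolute constants $c,\beta>0$ with the following property. For every sufficiently large $d$ there are a convex compact set $\Omega\subset R^d$, a covering $\Omega=C_+\cup C_-\cup T$ by closed convex sets, and a family of operators satisfying (2) with common $L,R$, such that:*

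1. *each operator agrees on $C_+\cup C_-$ with the gradient of a single function;*
2. *all the operators agree on $T$ with one affine strongly monotone map;*
3. *for $\varepsilon=LRd^{-\beta}$, any randomized method that finds an $\varepsilon$-solution with probability at least $2/3$ for every member makes at least $c\,2^{d/14}$ evaluations in the worst case.*

*Proof.* We first construct a fixed planar field. Let $\psi$ be a smooth even convex function that vanishes exactly on $[-3,3]$. Put $q(y)=\psi(y_1)+y_2^2$ and

$$\Omega_2=\{q\le16\},\qquad\Gamma=\{q=9\},\qquad S=\{q=0\},$$

$$T_2=\{y\in\Omega_2\mid y_2\le-2-|y_1|\}.$$

On $T_2$ we have $|y_1|\le2$ and $q=y_2^2$. In particular $\Gamma\cap T_2=[-1,1]\times\{-3\}$.

Choose a smooth $h$ with $h(q)=\frac12(\sqrt q-3)^2$ for $q\ge1$, with $h'<0$ on $[0,9)$, and with $h'=-1$ near zero. The gradient of $h\circ q$ vanishes exactly on $S\cup\Gamma$.

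Let $u_1'(\tau)=\tau+4-7|\tau|$. Then $u_1'(\pm1)<0$, while $u_1(1)-u_1(-1)=1$. Hence there is a function $u$ on the plane, with Lipschitz gradient on $\Omega_2$, such that:

- $u=u_1(y_1)$ near $T_2$;
- $u=-y_1^2$ near $S$;
- $u$ has negative derivative along the closed counterclockwise arc of $\Gamma$ from $(1,-3)$ to $(-1,-3)$.

To obtain it, first choose $u$ on that arc with total drop $1$, and then extend it using cut-offs. Define

$$F^0(y)=\nabla\big(\Lambda h(q(y))+u(y)\big)-7\max\{0,\,-2-y_2-|y_1|\}\,(1,0).$$

The last term vanishes outside $T_2$. On $T_2$,

$$F^0(y)=\big(y_1+7y_2+18,\ \Lambda(y_2+3)\big),$$

which is strongly monotone for $\Lambda>49/4$.

Next we find the zeros of $F^0$. Its component along the level lines of $q$ does not depend on $\Lambda$. On $\Gamma\cap T_2$ the counterclockwise component equals $y_1-3<0$, and on the rest of $\Gamma$ it is negative by the choice of $u$. So $F^0\ne0$ in a neighbourhood of $\Gamma$ independent of $\Lambda$.

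In a fixed neighbourhood of $S$,

$$F^0(y)=-\big(\Lambda\psi'(y_1)+2y_1,\ 2\Lambda y_2\big),$$

which vanishes only at the origin. On the remaining compact part of $\Omega_2$, the term $\Lambda\nabla(h\circ q)$ dominates for large $\Lambda$. Fix $\Lambda>49/4$ so large that the origin is the only zero and $\langle F^0,\nabla q\rangle>0$ on $\partial\Omega_2$.

Now take $v=(y,\zeta)\in R^2\times R^{d-2}$ and

$$\Omega=\Omega_2\times\{|\zeta|\le1\},\qquad T=T_2\times\{|\zeta|\le1\},\qquad C_\pm=\{v\in\Omega\mid y_2\pm y_1\ge-2\}.$$

The field $(F^0(y),2\zeta)$ equals $\nabla Q_0$ in a ball about the origin of absolute radius $\rho<1$. On the rest of $\Omega$ its norm is at least an absolute constant $c_2>0$. For each colouring take $P_0$ from Lemma 3 and put

$$F(v)=(F^0(y),2\zeta)+\nabla P_0(v).$$

Assertions 1 and 2 hold by construction. Condition (2) holds with an absolute $R$ and a polynomial $L$.

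Choose $\beta$ so that $\varepsilon=LRd^{-\beta}<\min\{c_2,\varepsilon_0\}$. For every $v\in\Omega$, the point $v-tF(v)$ belongs to $\Omega$ for small $t>0$. Hence (3) implies $|F(v)|\le\varepsilon$. An $\varepsilon$-solution therefore lies in the ball of radius $\rho$ and satisfies $|\nabla(Q_0+P_0)|\le\varepsilon_0$.

By Lemma 3, a method with $J$ evaluations finds a complete cell with $O(J+1)$ colour queries. The bound from [9] gives $J+1=\Omega(2^{k/2})$, and $k=\lfloor d/7\rfloor$. □

For these operators the function $\Phi(v,w)=\langle F(v),w\rangle$ is skew-symmetric on $T\times T$, and the problem is potential outside $T$. Thus the roles of the two structures in Theorem 1 cannot be exchanged.

## 8. Conclusion

For Lipschitz operators on a convex compact set, the potential and skew-symmetric problems of [2] belong to one larger class with a dimension-free polynomial evaluation bound. It consists of the problems whose failures of local monotonicity are confined to a closed convex set on which a potential exists. Neither that set nor the potential has to be known, and no Minty point is required.

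No such bound holds if the core is replaced by a union of two convex sets, or if convexity is imposed on the monotone part instead. We have not determined whether the bound $O(\kappa^3\log\kappa)$ for an unknown core can be lowered to the $O(\kappa^2)$ obtained for a known one.

## References

[1] Anagnostides, I., Farina, G., Sandholm, T. and Zhang, B.H. (2025), A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[2] Antipin, A. (2002), Gradient approach of computing fixed points of equilibrium problems, *Journal of Global Optimization* 24: 285–309.

[3] Bernasconi, M. and Castiglioni, M. (2026), The complexity of min-max optimization with product constraints, arXiv:2602.04665.

[4] Bernasconi, M., Castiglioni, M., Celli, A. and Hollender, A. (2026), Min-max optimization requires exponentially many queries, arXiv:2605.13806.

[5] Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2017), "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, *Proceedings of ICML*.

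[6] Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2020), Lower bounds for finding stationary points I, *Mathematical Programming* 184: 71–120.

[7] Diakonikolas, J., Daskalakis, C. and Jordan, M.I. (2021), Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proceedings of AISTATS*.

[8] Forman, R. (1998), Morse theory for cell complexes, *Advances in Mathematics* 134: 90–145.

[9] Friedl, K., Ivanyos, G., Santha, M. and Verhoeven, Y.F. (2005), On the black-box complexity of Sperner's lemma, arXiv:quant-ph/0505185.

[10] Hirsch, M.D., Papadimitriou, C.H. and Vavasis, S.A. (1989), Exponential lower bounds for finding Brouwer fixed points, *Journal of Complexity* 5: 379–416.

[11] Korpelevich, G.M. (1976), The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* 12: 747–756.

[12] Lee, J., Ryu, E.K. and Yun, C. (2026), Nesterov acceleration with operator decomposition, arXiv:2604.11105.

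[13] Nemirovski, A. (2004), Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization* 15: 229–251.

[14] Papadimitriou, C.H. (1994), On the complexity of the parity argument and other inefficient proofs of existence, *Journal of Computer and System Sciences* 48: 498–532.
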